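# Distributed Online Convex Optimization with No Cumulative Constraint Violation: The Price of the Network Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine the minimax regret of $N$ agents that have private adversarial losses and must strictly satisfy shared, adversarially varying long-term constraints (LTC). Let $\tau$ be the time a message needs to cross the network, $C$ the number of communication sessions allowed, and $\sigma$ the Slater margin. For convex losses the minimax regret is $\Theta\big(\frac{N}{\sigma}(\sqrt T+\tau+T/C)\big)$, with absolute constants. For strongly convex losses, $\sqrt T$ is replaced by $\log T$ and $T/C$ by $T/C^2$, again with matching lower bounds. The network therefore contributes a term that does not grow with the horizon. This is a property of long-term constraints: if feasibility is required in every round, regret of order $N\sqrt{\tau T}$ is unavoidable. The algorithms are deterministic and first-order, exchange only constraint values, and run on time-varying digraphs without weight matrices.

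**Keywords:** distributed optimization; online optimization; long-term constraints; minimax regret

## 1. Introduction

In online convex optimization, a learner commits to a decision before each loss function is revealed and is compared with the best fixed decision in hindsight. Projected gradient descent keeps this regret at $\mathcal O(\sqrt T)$ over $T$ rounds [2]. Mahdavi et al. [3] introduced *long-term constraints* (LTC), which need to hold only after summation over the horizon.

The centralized theory is well developed. For a fixed constraint, zero cumulative violation was obtained with regret $\mathcal O(T^{3/4})$ in [3], $\mathcal O(T^{2/3})$ in [4] and $\mathcal O(\sqrt T)$ in [6]; see also [5]. For adversarial constraints, regret and violation of order $\sqrt T$ are attainable under Slater's condition [7], and up to a logarithm without it [8].

In distributed online optimization (DOO), agent $i$ chooses $\mathbf x_i(t)$ and then observes only its own loss $f_{i,t}$ and constraint function $g_{i,t}$. We measure performance by

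$$\mathrm{Reg}(T)=\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(\mathbf x_i(t))-\min_{\mathbf u\in\mathcal U}\sum_{t=1}^T\sum_{i=1}^N f_{i,t}(\mathbf u_i),\tag{1}$$

where $\mathcal U$ is the set of joint decisions with $\sum_i g_{i,t}(\mathbf u_i)\le0$ for all $t$. We require

$$\sum_{t=1}^T\sum_{i=1}^N g_{i,t}(\mathbf x_i(t))\le 0.\tag{2}$$

Building on [9], Zhang and Yang [1] enforced (2) for a common fixed constraint and obtained regret $\mathcal O(T^{2/3})$. Their regret evaluates each decision on the losses of all agents, and we return to it in Section 4. They left open the regret lower bound under (2), the reduction of communication, and the removal of doubly stochastic weights.

Their motivating example is an energy budget. When several data centers share one cap, each pays its own cost, and its consumption depends on a workload that only it observes. This is problem (1)–(2), the coupled-constraint model of [10,11]. Under Slater's condition, [11] gives $\mathcal O(\sqrt T)$ regret and violation, multiplied by constants that depend on the mixing rate of the network. Recent work treats nonseparable coupling [12] and triggered communication [13], with rates $\mathcal O(\sqrt T)$ and $\mathcal O(T^{2/3})$ for both metrics.

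A multiplicative network cost looks natural. Feedback delayed by $\tau$ rounds forces regret $\sqrt{\tau T}$ [14], which is also the known rate with delays and LTC [15]. Agents that must agree on a decision face a similar lower bound [16]. With $C$ communication rounds they face $T/\sqrt C$, or $T/C$ for strongly convex losses [17]. We show that agents coupled only through (2) escape all of these rates.

The contributions are as follows.

(1) We give algorithms that satisfy (2) on every run with the regret below (Theorems 1 and 2).

| Losses | Regret |
|---|---|
| Convex | $\frac N\sigma\big(\sqrt T+\tau+\frac TC\big)$ |
| $\alpha$-strongly convex | $\frac{N\tau}{\sigma}+\frac{N}{\alpha\sigma^2}\big(\ln(2+\alpha^2\sigma^2T)+\frac T{C^2}\big)$ |

(2) We prove matching lower bounds on every connected undirected graph, and for the time-varying networks of [1]. They cover randomized and event-triggered algorithms. They also identify, up to a constant, when (2) can be guaranteed at all (Theorem 3).

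(3) We show that per-round feasibility costs $\Omega(N\sqrt{\tau T})$, even for one fixed linear constraint (Theorem 4). We also obtain the minimax rate for the agent-averaged form of the regret in [1], and an additive bound without Slater's condition.

Section 2 states the model, Section 3 contains the algorithms and lower bounds, Section 4 gives the two extensions, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathcal P_{\mathcal X}$ is the projection onto $\mathcal X$. Vector inequalities and the positive part $[\cdot]_+$ are entrywise. We write $\mathbf 1$ for the all-ones vector and $\mathbf e_k$ for the $k$-th basis vector. The constants in $\mathcal O$, $\Omega$ and $\Theta$ are absolute unless stated otherwise.

## 2. Problem Formulation

### 2.1. Graph Theory

There are $N\ge2$ agents and a sequence of digraphs $\{\mathcal G_t\}$ on them. In round $t$, each agent submits a decision, observes its own functions, and may transmit along its outgoing edges in $\mathcal G_t$. Messages arrive before round $t+1$.

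**Assumption 1.** *There is a known integer $\tau\ge1$ such that, in any $\tau$ consecutive rounds, a message can be relayed from any agent to any other.*

For a fixed connected undirected graph, $\tau$ can be taken as the diameter. For the $B$-strongly connected sequences of [1], we can take $\tau=(N-1)B$, because a flooded message reaches a new agent in every $B$ rounds. One such sequence is the **slow path**, an undirected path whose edges are present only when $B$ divides $t$.

A **session** is a window of $\tau$ consecutive rounds. An algorithm *uses at most $C$ sessions* if all its transmissions can be covered by $C$ such windows, which may depend on the data and on random choices. Taking $C=T$ leaves communication unrestricted. In one session the agents can compute the sum of one vector per agent, by flooding the vectors together with their senders' labels.

### 2.2. DOO with LTC

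Agent $i$ acts in a set $\mathcal X_i$, with $f_{i,t}:\mathcal X_i\to\mathbf R$ and $g_{i,t}:\mathcal X_i\to\mathbf R^q$. We normalize diameters and Lipschitz constants to one.

**Assumption 2.** *Each $\mathcal X_i$ is a compact convex subset of a Euclidean space, with diameter at most $1$.*

**Assumption 3.** *The functions are convex, with subgradients $\nabla f_{i,t}(\mathbf x)$ and subgradient matrices $J_{i,t}(\mathbf x)$ of norm at most $1$. For a known $\alpha\in[0,1]$ and all $\mathbf x,\mathbf u\in\mathcal X_i$,*

$$f_{i,t}(\mathbf x)-f_{i,t}(\mathbf u)\le\langle\nabla f_{i,t}(\mathbf x),\mathbf x-\mathbf u\rangle-\tfrac\alpha2\|\mathbf x-\mathbf u\|^2,\qquad g_{i,t}(\mathbf x)-g_{i,t}(\mathbf u)\le J_{i,t}(\mathbf x)(\mathbf x-\mathbf u).$$

**Assumption 4.** *For a known $\sigma\in(0,1]$, there is a joint decision $\mathbf x^\circ$ with $\sum_i g_{i,t}(\mathbf x_i^\circ)\le-N\sigma\mathbf 1$ for all $t$.*

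The agents know $T$ but not $\mathbf x^\circ$. The values of an individual $g_{i,t}$ need not be bounded, so a single agent may hold the budget of the whole network.

**Lemma 1.** *Under Assumptions 2 and 3, let $\mathbf u\in\mathcal U$. One round changes the regret against $\mathbf u$ by at most $N$ in absolute value, and increases each entry of the sum in (2) by at most $N$.*

**Proof.** The assumptions bound the variation of $f_{i,t}$, and of each entry of $g_{i,t}$, by $1$. Sum over $i$ and use $\sum_i g_{i,t}(\mathbf u_i)\le0$. □

## 3. Main Results

Divide time into blocks $I_k=\{t_k+1,\dots,t_{k+1}\}$ of lengths $L_k$, with $t_1=0$. Define the average consumption and the multiplier of block $k$ by

$$\gamma_k=\frac1N\sum_{t\in I_k}\sum_i g_{i,t}(\mathbf x_i(t)),\qquad \lambda_k=\mathcal P_{\mathcal D}(\lambda_{k-1}+\mu\gamma_k),\tag{3}$$

where $\mathcal D=\{\lambda\ge0:\|\lambda\|\le\Lambda\}$.

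When block $k$ starts, the agents know only $\lambda_{k-2}$. With blocks of length $L$, the usual analysis of a stale multiplier pays $1/\mu+\mu LT$, which is at least $\sqrt{LT}$. We avoid this cost with two additional terms.

* **Correction.** Once $\lambda_k$ is known, each agent applies the difference $\lambda_k-\lambda_{k-2}$ to its *old* constraint gradients from block $k$.
* **Anchor.** The correction is applied two blocks late, so it creates an error proportional to the movement of the decisions. A pull toward an earlier block average produces a negative quadratic term that absorbs this error.

Write $J_{i,t}=J_{i,t}(\mathbf x_i(t))$, and set

$$\bar{\mathbf x}_{i,k}=\frac1{L_k}\sum_{t\in I_k}\mathbf x_i(t),\qquad \mathbf c_{i,k}=\sum_{t\in I_k}J_{i,t}^\top(\lambda_k-\lambda_{k-2}),\qquad w_t=A+\frac{\alpha t}2,\qquad a_k=\frac{w_{t_k}}4.$$

---
**Algorithm 1** LTC-DOO with Corrected Multipliers

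**Require:** block lengths $\{L_k\}$ and parameters $A,\mu>0$, $\Lambda\ge1$.

**Initialize:** any $\mathbf x_i(1)\in\mathcal X_i$. For $k\in\{-1,0\}$, set $\lambda_k=0$, $\mathbf c_{i,k}=0$ and $\bar{\mathbf x}_{i,k}=\mathbf x_i(1)$.

**for** $k=1,2,\dots$ **do**

1. In each round $t\in I_k$, agent $i$ submits $\mathbf x_i(t)$ and computes

$$\mathbf v_i(t)=\nabla f_{i,t}(\mathbf x_i(t))+J_{i,t}^\top\lambda_{k-2}+\frac{\mathbf c_{i,k-2}}{L_k}+\frac{a_k}{L_k}\big(\mathbf x_i(t)-\bar{\mathbf x}_{i,k-2}\big),\tag{4}$$

$$\mathbf x_i(t+1)=\mathcal P_{\mathcal X_i}\big(\mathbf x_i(t)-\mathbf v_i(t)/w_t\big).$$

2. If $k\ge2$, the agents also compute $\gamma_{k-1}$ in a session that occupies the first $\tau$ rounds of $I_k$. Each agent then forms $\lambda_{k-1}$ and $\mathbf c_{i,k-1}$.

**end for**

---

For a fixed linear constraint, the correction reduces to the extrapolation used in primal-dual methods [18,19]. Balancing dual movement against a proximal term appears in [5], for a fixed constraint without delay. An additive network term is known in offline nonsmooth optimization [20]. The following lemma is the new ingredient: the cancellation survives when the constraints change arbitrarily and the multiplier is whole blocks late.

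Let $V_k=\|[\gamma_1+\dots+\gamma_k]_+\|$, with $V_k=0$ for $k\le0$.

**Lemma 2.** *Suppose that Assumptions 1–3 hold and that*

$$L_k\ge\tau,\qquad \tfrac12\le L_{k+1}/L_k\le2,\qquad 32\mu L_k^2\le w_{t_k},\qquad \alpha L_1\le A.\tag{5}$$

*Then, for every $\mathbf u\in\mathcal U$ and after any number $K$ of completed blocks,*

$$\frac1N\sum_{t\le t_{K+1}}\sum_i\big[f_{i,t}(\mathbf x_i(t))-f_{i,t}(\mathbf u_i)\big]+\Lambda V_K\le\mathcal R:=A+\frac{\Lambda^2}{2\mu}+64\Lambda^2\sum_{t=1}^T\frac1{w_t}.\tag{6}$$

**Proof.** Fix an agent and drop its index. Sums run over the first $K$ blocks. Put

$$S_k=\frac1{L_k}\sum_{t\in I_k}\|\mathbf x(t)-\bar{\mathbf x}_k\|^2,\qquad d_k=\|\bar{\mathbf x}_k-\mathbf u\|^2,\qquad \delta_k=\|\bar{\mathbf x}_k-\bar{\mathbf x}_{k-2}\|^2,$$

and $H=\sum_t\|\mathbf x(t)-\mathbf u\|^2\ge\sum_kL_kd_k$. Let $\hat{\mathbf x}_k=\bar{\mathbf x}_{k+2}$ for $k\le K-2$, and $\hat{\mathbf x}_k=\mathbf u$ for $k>K-2$. Then $\Delta_k:=\|\hat{\mathbf x}_k-\bar{\mathbf x}_k\|^2$ equals $\delta_{k+2}$ in the first case and $d_k$ in the second.

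*Step 1: gradient descent.* Nonexpansiveness of the projection gives

$$\langle\mathbf v(t),\mathbf x(t)-\mathbf u\rangle\le\frac{w_t}2\big(\|\mathbf x(t)-\mathbf u\|^2-\|\mathbf x(t+1)-\mathbf u\|^2\big)+\frac{\|\mathbf v(t)\|^2}{2w_t}.$$

The set $\mathcal D$ has diameter at most $\sqrt2\Lambda$, and $L_{k-2}\le4L_k$. Hence the first three terms of (4) have total norm at most $1+\Lambda+4\sqrt2\Lambda\le8\Lambda$. The squared norms of the fourth term sum over $I_k$ to $a_k^2(S_k+\delta_k)/L_k$. Since $w_t\ge4a_k$ on $I_k$ and $w_t-w_{t-1}=\alpha/2$, we obtain

$$\sum_t\langle\mathbf v(t),\mathbf x(t)-\mathbf u\rangle\le\frac A2+\frac\alpha4H+64\Lambda^2\sum_t\frac1{w_t}+\sum_k\frac{a_k}4(S_k+\delta_k).\tag{7}$$

*Step 2: the anchor.* The fourth term of (4) contributes to the left side of (7) exactly

$$P=\sum_ka_k\big[S_k+\langle\bar{\mathbf x}_k-\bar{\mathbf x}_{k-2},\bar{\mathbf x}_k-\mathbf u\rangle\big]=\sum_ka_k\Big[S_k+\frac{\delta_k+d_k-d_{k-2}}2\Big].$$

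By (5), $a_1+a_2\le A$ and $0\le a_{k+2}-a_k=\alpha(L_k+L_{k+1})/8\le\alpha L_k/2$. Summation by parts therefore gives

$$\sum_ka_k(d_k-d_{k-2})\ge\sum_{k>K-2}a_kd_k-A-\frac\alpha2H.$$

Using $a_{k+2}\ge a_k$ once more,

$$P-\sum_k\frac{a_k}4(S_k+\delta_k)\ge\sum_k\frac{a_k}4(S_k+\Delta_k)-\frac A2-\frac\alpha4H.\tag{8}$$

*Step 3: the correction.* Let $\varepsilon_k=\lambda_k-\lambda_{k-2}$. The second and third terms of (4) contribute

$$\begin{aligned}Q&=\sum_k\sum_{t\in I_k}\big[\lambda_{k-2}^\top J_t(\mathbf x(t)-\mathbf u)+\varepsilon_k^\top J_t(\hat{\mathbf x}_k-\mathbf u)\big]\\&=\sum_k\sum_{t\in I_k}\big[\lambda_k^\top J_t(\mathbf x(t)-\mathbf u)+\varepsilon_k^\top J_t(\hat{\mathbf x}_k-\mathbf x(t))\big].\end{aligned}$$

The corrections for the last two blocks have not yet been applied, which is what the choice $\hat{\mathbf x}_k=\mathbf u$ expresses. By the Cauchy–Schwarz and Young inequalities,

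$$\Big|\sum_{t\in I_k}\varepsilon_k^\top J_t(\hat{\mathbf x}_k-\mathbf x(t))\Big|\le\|\varepsilon_k\|L_k\sqrt{S_k+\Delta_k}\le\frac{\|\varepsilon_k\|^2}{8\mu}+2\mu L_k^2(S_k+\Delta_k).$$

Condition (5) gives $2\mu L_k^2\le a_k/4$. As $\lambda_k\ge0$, convexity yields

$$Q\ge\sum_k\sum_{t\in I_k}\lambda_k^\top\big(g_t(\mathbf x(t))-g_t(\mathbf u)\big)-\sum_k\frac{\|\varepsilon_k\|^2}{8\mu}-\sum_k\frac{a_k}4(S_k+\Delta_k).\tag{9}$$

Substitute (8) and (9) into (7). The terms $S_k+\Delta_k$ cancel, and Assumption 3 absorbs the remaining $\alpha H/2$. Average over the agents and use $\sum_ig_{i,t}(\mathbf u_i)\le0$. This gives

$$\frac1N\sum_{t,i}\big[f_{i,t}(\mathbf x_i(t))-f_{i,t}(\mathbf u_i)\big]+\sum_k\lambda_k^\top\gamma_k\le A+64\Lambda^2\sum_t\frac1{w_t}+\sum_k\frac{\|\varepsilon_k\|^2}{8\mu}.\tag{10}$$

*Step 4: the multiplier.* For $\nu\in\mathcal D$, the optimality condition of the projection in (3) gives

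$$2\mu(\nu-\lambda_k)^\top\gamma_k\le\|\nu-\lambda_{k-1}\|^2-\|\nu-\lambda_k\|^2-\|\lambda_k-\lambda_{k-1}\|^2.$$

Since $\sum_k\|\varepsilon_k\|^2\le4\sum_k\|\lambda_k-\lambda_{k-1}\|^2$, we obtain

$$\sum_k(\nu-\lambda_k)^\top\gamma_k\le\frac{\Lambda^2}{2\mu}-\sum_k\frac{\|\varepsilon_k\|^2}{8\mu}.$$

Add this to (10) and maximize over $\nu\in\mathcal D$. □

By the **fixed tuning** with block length $L\ge\tau$ we mean

$$\alpha=0,\qquad L_k=L,\qquad A=4\Lambda\sqrt{L^2+4T},\qquad \mu=\frac{A}{32L^2}.$$

It satisfies (5) and gives

$$\mathcal R=2A\le8\Lambda(L+2\sqrt T).\tag{11}$$

### 3.1. $\mathcal O(\sqrt T+\tau+T/C)$ Regret with no Constraint Violation

By (6), any accumulated violation comes with a proportional reduction in regret. We spend that reduction on a final repayment phase, as in the stopping arguments of online allocation [21]. Throughout Sections 3.1 and 3.2 we assume

$$T\ge T_0:=\frac{54\tau}\sigma+\frac{10^4}{\sigma^2},\qquad C\ge\frac{108}\sigma.\tag{12}$$

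Theorem 3 shows that (12) is necessary up to constants.

**Lemma 3.** *Suppose that Assumptions 1–4 and (12) hold. Over any $T'\ge T_0$ consecutive rounds, the agents can ensure $\sum_{t,i}g_{i,t}(\mathbf x_i(t))\le-\frac12N\sigma T'\mathbf 1$ using at most $C/2$ sessions.*

**Proof.** Run Algorithm 1 with zero losses and constraint functions $g_{i,t}+\sigma\mathbf 1$, for which $\mathbf x^\circ$ is feasible. Use the fixed tuning for horizon $T'$, with $\Lambda=1$ and

$$L=\max\{\tau,\lceil2T'/C\rceil\}\le\tau+2T'/C.$$

There are at most $T'/L\le C/2$ sessions. Apply (6) and (11) to the completed blocks and Lemma 1 to the remaining rounds. Each entry of $\frac1N\sum_{t,i}g_{i,t}(\mathbf x_i(t))$ is then at most

$$-\sigma T'+9\tau+18T'/C+16\sqrt{T'}.$$

Each of the last three terms is at most $\sigma T'/6$. □

---
**Algorithm 2** LTC-DOO with Repayment

1. Run Algorithm 1 with $\Lambda=4/\sigma$. With the convention $L_0=0$, start block $k$ only if

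$$T-t_{k+1}\ge T_0+\frac2\sigma\big(V_{k-2}+L_{k-1}+L_k\big).\tag{13}$$

2. When (13) first fails, use the procedure of Lemma 3 for all remaining rounds.

---

Every agent knows $V_{k-2}$ before block $k$, so all agents switch together.

**Lemma 4.** *Suppose that Assumptions 1–4, (5) and (12) hold, and that $L_k\le L_1+\sigma(T-t_k)/18$ for all $k$ with $t_k\le T$. Then Algorithm 2 satisfies (2), and*

$$\mathrm{Reg}(T)\le N\big(\mathcal R+2T_0+18L_1/\sigma\big).$$

**Proof.** Let $k$ be the first index at which (13) fails, and put $T'=T-t_k$. We claim that $T'\ge T_0$ and that each entry of $\gamma_1+\dots+\gamma_{k-1}$ is at most $\sigma T'/2$.

For $k=1$ this follows from (12). For $k>1$, Lemma 1 bounds these entries by $V_{k-3}+L_{k-2}+L_{k-1}$, and the claim follows from (13) at index $k-1$. Lemma 3 now gives (2).

Next apply Lemma 2 to the first $k-2$ blocks, if there are any, and Lemma 1 to all later rounds:

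$$\mathrm{Reg}(T)/N\le\mathcal R-\frac4\sigma V_{k-2}+L_{k-1}+T'.$$

The failure of (13), together with $L_{k-1}\le2L_k$ and $\sigma\le1$, gives

$$L_{k-1}+T'\le T_0+\frac2\sigma V_{k-2}+\frac9\sigma L_k\le T_0+\frac2\sigma V_{k-2}+\frac9\sigma L_1+\frac{T'}2.$$

Hence $L_{k-1}+T'\le2T_0+4V_{k-2}/\sigma+18L_1/\sigma$, and the terms in $V_{k-2}$ cancel. □

**Theorem 1.** *Suppose that Assumptions 1–4 and (12) hold. Run Algorithm 2 with the fixed tuning and $L=\max\{\tau,\lceil2T/C\rceil\}$. Then it uses at most $C$ sessions, satisfies (2), and has*

$$\mathrm{Reg}(T)=\mathcal O\Big(\frac N\sigma\Big(\sqrt T+\tau+\frac TC\Big)\Big).$$

**Proof.** Each of the two phases uses at most $C/2$ sessions. Combine Lemma 4 with (11). By (12), $1/\sigma^2\le\sqrt T/\sigma$, so $T_0$ is also of the stated order. □

**Remark 1.** The algorithm is deterministic, so the bound holds against adaptive adversaries. It does not depend on the dimensions of the decisions. If $\tau\le\sqrt T$, then about $\sqrt T$ sessions give the same order of regret as a centralized controller. No decisions or gradients are transmitted.

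### 3.2. $\mathcal O(\log T+\tau+T/C^2)$ Regret with no Constraint Violation

With strongly convex losses, $w_t$ grows and (5) allows longer blocks. We lengthen the blocks until mid-horizon and then shorten them, so that unreported consumption can always be repaid. Let

$$\Lambda=\frac4\sigma,\qquad\kappa=\frac{\alpha\sigma}{256},\qquad M=\tau+\Big\lceil\frac{144T}{\kappa C^2}+\frac\Lambda\alpha\Big\rceil,\qquad A=32\Lambda M,\qquad\mu=\frac\Lambda M,$$

$$\ell(t)=\sqrt{M^2+\kappa M\min\{t,T-t\}},\qquad L_k=\lfloor\ell(t_k)\rfloor.$$

**Theorem 2.** *Suppose that Assumptions 1–4 and (12) hold with $\alpha>0$. With these parameters, Algorithm 2 uses at most $C$ sessions, satisfies (2), and has*

$$\mathrm{Reg}(T)=\mathcal O\Big(\frac{N\tau}\sigma+\frac N{\alpha\sigma^2}\Big(\ln(2+\alpha^2\sigma^2T)+\frac T{C^2}\Big)\Big).$$

**Proof.** We have $L_k\ge L_1=M\ge\max\{\tau,5\}$. The function $\ell$ is Lipschitz with constant $\kappa/2\le\sigma/18$, and $\ell(T)=M$. Therefore

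$$|L_{k+1}-L_k|\le1+L_k/18\le L_k/2,\qquad L_k\le M+\sigma(T-t_k)/18.$$

Moreover $32\mu L_k^2\le A+32\Lambda\kappa t_k=w_{t_k}$ and $\alpha L_1\le A$. Thus Lemma 4 applies.

Since $\ell(t)\le2L_k$ on $[t_k,t_{k+1}]$, the number of blocks in the first phase is at most

$$2\int_0^T\frac{dt}{\ell(t)}\le4\int_0^{T/2}\frac{ds}{\sqrt{\kappa Ms}}\le6\sqrt{\frac T{\kappa M}}\le\frac C2.$$

The repayment phase uses at most $C/2$ further sessions. Finally,

$$\mathcal R\le33\Lambda M+\frac{128\Lambda^2}\alpha\ln\Big(1+\frac{\alpha T}{2A}\Big),$$

and $A\ge\Lambda^2/\alpha$ implies $\alpha T/(2A)\le\alpha^2\sigma^2T$. Substitute the values of $M$ and $T_0$ into Lemma 4. □

### 3.3. Matching Lower Bounds

In this subsection, algorithms may be randomized, observe their entire local functions, and send messages of any size.

Call a network **hard** if it is either a fixed connected undirected graph of diameter $\tau$, or the slow path with $\tau=(N-1)B$. Every hard network has disjoint nonempty sets $U,U'$ and an integer $D\in[\tau/3,\tau]$ such that $|U|\ge N/3$ and nothing observed in $U'$ can affect decisions in $U$ during rounds $1,\dots,D$.

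* In a fixed graph, take two nodes at distance $\tau$. Every node is at distance at least $D=\lceil\tau/2\rceil$ from one of them. So one of the two is that far from at least half of the nodes. Let it form $U'$, and let those nodes form $U$.
* In the slow path, take the first and last $\lceil N/3\rceil$ nodes. Their distance is some $j\ge(N-1)/3$, and we let $D=jB$.

**Theorem 3.** *Let the network be hard, with $\tau\le T$ and $\sigma\le1/4$. Consider an algorithm that almost surely uses at most $C$ sessions and satisfies (2), on every instance with $q=2$ that obeys Assumptions 2–4.*

*(a) If $\alpha=0$, then $\sigma T=\Omega(\sqrt T+\tau+T/C)$, and on some instance*

$$\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(\frac N\sigma\Big(\sqrt T+\tau+\frac TC\Big)\Big).$$

*(b) If $\alpha^2\sigma^2T\ge4$ and $\alpha\sigma C\ge1$, then on some instance*

$$\mathbb E\,\mathrm{Reg}(T)=\Omega\Big(\frac{N\tau}\sigma+\frac N{\alpha\sigma^2}\Big(\ln(2+\alpha^2\sigma^2T)+\frac T{C^2}\Big)\Big).$$

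**Proof.** It suffices to force each of the three terms separately, in expectation over a random instance. All three constructions use the decision set

$$\mathcal X_i=\{(\mathbf y,z)\in\mathbf R^T\times\mathbf R:\ \|\mathbf y\|\le\tfrac14,\ 0\le z\le\tfrac12\}.$$

An instance consists of a set $U$ of agents, vectors $\mathbf y^\star,\mathbf m_t$ of norm at most $1/4$, vectors $\mathbf h_t$ of norm at most $1$, and numbers $b_{i,t}$ with $\sum_ib_{i,t}=|U|\langle\mathbf h_t,\mathbf y^\star\rangle$. Its functions are

$$f_{i,t}=\frac z4+\frac\alpha2\big(\|\mathbf y-\mathbf m_t\|^2+z^2\big),\qquad g^\pm_{i,t}=\pm\frac12\big(\mathbb 1_{\{i\in U\}}\langle\mathbf h_t,\mathbf y\rangle-b_{i,t}\big)-2\sigma z.$$

Assumptions 2 and 3 hold. The common decision $(\mathbf y^\star,\frac12)$ verifies Assumption 4, and $(\mathbf y^\star,0)$ is a feasible comparator. Put

$$Z=\sum_t\sum_{i\in U}\langle\mathbf h_t,\mathbf y^\star-\mathbf y_i(t)\rangle.$$

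Condition (2) says that $\sum_{t,i}z_i(t)\ge|Z|/(4\sigma)$. Consequently

$$|Z|\le2\sigma NT,\qquad \mathrm{Reg}(T)\ge\frac{|Z|}{16\sigma}-\frac{\alpha N}2\sum_t\|\mathbf y^\star-\mathbf m_t\|^2.\tag{14}$$

*The horizon term.* We use the classical device of one new coordinate per round; compare [8]. Let $U$ contain all agents and let $\xi_t$ be independent uniform signs. For deterministic numbers $\beta_t\ge0$, set

$$\mathbf h_t=\xi_t\mathbf e_t,\qquad b_{i,t}=\beta_t,\qquad\mathbf y^\star=\sum_t\beta_t\mathbf h_t,\qquad\mathbf m_t=\sum_{s<t}\beta_s\mathbf h_s.$$

The decisions in round $t$ are independent of $\xi_t$, so $\mathbb EZ=N\sum_t\beta_t$. Also $\sum_t\|\mathbf y^\star-\mathbf m_t\|^2=\sum_tt\beta_t^2$.

For (a), take $\beta_t=1/(4\sqrt T)$, which gives $\mathbb E|Z|\ge N\sqrt T/4$.

For (b), take $\beta_t=1/(16\alpha\sigma t)$ for $t>s_0:=\lceil(\alpha\sigma)^{-2}\rceil$, and $\beta_t=0$ otherwise. Then $\|\mathbf y^\star\|\le1/16$, and (14) gives

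$$\mathbb E\,\mathrm{Reg}(T)\ge\frac N{512\alpha\sigma^2}\sum_{t=s_0+1}^T\frac1t\ge\frac N{512\alpha\sigma^2}\ln\frac{\alpha^2\sigma^2T}2.$$

*The network term.* Take $U,U',D$ as above, and let $\mathbf y^\star=\xi\mathbf e_1/12$ for a uniform sign $\xi$. For $t\le D$, let $\mathbf h_t=\mathbf e_1$ and $\mathbf m_t=0$. In these rounds, let $b_{i,t}=\xi|U|/(12|U'|)$ on $U'$ and $b_{i,t}=0$ elsewhere. For $t>D$, let $\mathbf h_t=0$, $b_{i,t}=0$ and $\mathbf m_t=\mathbf y^\star$.

The decisions that enter $Z$ are independent of $\xi$. Hence $\mathbb E|Z|\ge\mathbb E[\xi Z]\ge ND/36$. Since $\alpha\sigma\le1/4$,

$$\mathbb E\,\mathrm{Reg}(T)\ge\frac{ND}{576\sigma}-\frac{\alpha ND}{288}\ge\frac{ND}{1152\sigma}.$$

*The communication term.* Let $L=\lfloor T/(8C)\rfloor$. If $L<\tau$, then $T/C\le8\tau$ and the network term dominates; in (b) this uses $\alpha\sigma C\ge1$. So assume $L\ge\tau$, which implies $L\ge T/(16C)$.

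Now let $U,U'$ partition the agents, with $|U|=\lceil N/2\rceil$. Consider $8C$ consecutive intervals of length $L$ and independent variables $\theta_k$, uniform on $\{0,\beta\}$, where $\beta\le1/4$.

First define a *null instance* with $\mathbf y^\star=\mathbf m_t=0$. On interval $k$, let

$$\mathbf h_t=\mathbf e_k,\qquad b_{i,t}=-\theta_k\ \ (i\in U),\qquad b_{i,t}=\theta_k|U|/|U'|\ \ (i\in U').$$

After the last interval, let $\mathbf h_t=0$ and $b_{i,t}=0$.

Given the algorithm's random choices and $\theta_1,\dots,\theta_{k-1}$, call interval $k$ *quiet* if nobody transmits during it for either value of $\theta_k$. An interval that is not quiet contains a transmission with conditional probability at least $1/2$. A session meets at most two intervals, so the expected number of intervals that are not quiet is at most $4C$. Some fixed interval $k$ is therefore quiet with probability at least $1/2$.

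Modify the instance as follows. On interval $k$, give the agents of $U$ the value $b_{i,t}=0$, and leave $U'$ unchanged. Afterwards let $\mathbf h_t=0$ and $b_{i,t}=0$. This is a valid instance with $\mathbf y^\star=\theta_k\mathbf e_k$.

Suppose that interval $k$ is quiet. By induction over its rounds, each agent has the same view as in one of the two null executions, so nobody transmits. The decisions that enter $Z$ then do not depend on $\theta_k$, and the two possible values of $Z$ differ by $|U|\beta L$. It follows that

$$\mathbb E|Z|\ge\frac{N\beta L}8,\qquad\mathbb E\,\mathrm{Reg}(T)\ge\frac{N\beta L}{128\sigma}-\frac{\alpha NT\beta^2}2.$$

For (a), take $\beta=1/4$. For (b), take $\beta=L/(128\alpha\sigma T)\le1/4$, which gives $\Omega(NT/(\alpha\sigma^2C^2))$.

Finally, the first inequality in (14), applied to the three constructions for (a), gives the bound on $\sigma T$. □

**Remark 2.** Theorems 1 and 2 are thus optimal in all their parameters in the stated ranges. For fixed $\alpha,\sigma,\tau$, the number of sessions needed for optimal regret is of order $\sqrt T$ for convex losses and $\sqrt{T/\log T}$ for strongly convex losses. These are worst-case statements over the dimension, which grows with $T$ in the first and third constructions.

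The additive network term is also necessary for a single fixed scalar budget. On the same problem, the network cost becomes multiplicative once violations cannot cancel over time.

**Theorem 4.** *Consider the slow path with $\tau\le T$. There is a family of instances with scalar decisions, linear losses, $g_{i,t}(x)=x$ and $\sigma=1/3$ on which the following hold.*

*(a) Every algorithm has, on some instance,*

$$\mathbb E\,\mathrm{Reg}(T)+\mathbb E\sum_t\Big[\sum_ix_i(t)\Big]_+=\Omega\big(N\sqrt{\tau T}\big).$$

*(b) Every algorithm that satisfies (2) has $\mathbb E\,\mathrm{Reg}(T)=\Omega(N(\sqrt T+\tau))$ on some instance.*

**Proof.** Take $U,U',D$ for the slow path, and let $m=|U|=|U'|$. Let $\mathcal X_i=[-\frac12,\frac12]$ on $U\cup U'$ and $\mathcal X_i=\{0\}$ elsewhere. Let $f_{i,t}(x)=-r_i(t)x$.

(a) As in [14], we hold random signs constant over $K=\lfloor T/D\rfloor$ intervals of length $D$. For independent uniform signs $\xi_k,\xi_k'$, let $r_i(t)=\frac12+\frac14\xi_k$ on $U$ and $r_i(t)=\frac12+\frac14\xi_k'$ on $U'$ during interval $k$. Any later losses are zero.

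Put $p_k=\frac12+\frac14(\xi_k+\xi_k')\in[0,1]$. For an agent in either group, $r_i(t)-p_k$ is $-\frac14$ times the sign of the other group. That sign cannot reach the agent within the interval. Hence

$$\mathbb E\sum_{t,i}r_i(t)x_i(t)=\mathbb E\sum_kp_k\sum_{t\text{ in interval }k}\ \sum_ix_i(t)\le\mathbb E\sum_t\Big[\sum_ix_i(t)\Big]_+.$$

The comparator may place one group at $\frac12$ and the other at $-\frac12$. Its expected reward is thus at least

$$\frac{mD}8\,\mathbb E\Big|\sum_k(\xi_k-\xi_k')\Big|\ge\frac{mD\sqrt K}8,$$

by Khintchine's inequality, which bounds the expected absolute sum of $n$ uniform signs below by $\sqrt{n/2}$. This proves (a).

(b) Use one interval, and let $r_i(t)=p_1$ in all later rounds. The algorithm's expected reward is $\mathbb E[p_1\sum_{t,i}x_i(t)]\le0$, while the comparator's is at least $mD/8$.

For the other term, draw fresh signs in every round. The algorithm's expected reward is then $\frac12\mathbb E\sum_{t,i}x_i(t)\le0$, while the comparator's is at least $m\sqrt T/8$. □

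**Remark 3.** Take $\tau\asymp\sqrt T$. On this problem, Theorem 1 gives regret $\mathcal O(N\sqrt T)$ under (2), whereas per-round feasibility forces $\Omega(NT^{3/4})$.

## 4. Extensions

### 4.1. Agreement on a Common Decision

Let all agents share one set $\mathcal X$, and suppose that $\mathcal U$ contains a joint decision whose components are all equal. As in [1], define

$$\mathrm{Reg}(i,T)=\sum_{t,j}\big[f_{j,t}(\mathbf x_i(t))-f_{j,t}(\mathbf x^\star)\big],$$

where $\mathbf x^\star$ is the best feasible common decision. Zhang and Yang bound this quantity for each $i$, under a common fixed constraint. We treat its average over $i$, under private adversarial constraints.

**Corollary 1.** *Suppose that Assumptions 1–4 and (12) hold, with $\alpha=0$ and $C=T$. Some algorithm satisfies (2) and has*

$$\frac1N\sum_i\mathrm{Reg}(i,T)=\mathcal O\Big(N\sqrt{\tau T}+\frac N\sigma(\sqrt T+\tau)\Big).$$

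*On the slow path with $\sigma\le1/4$, this order is optimal.*

**Proof.** The agents maintain a common point $\mathbf z(t)\in\mathcal X$. Let $\mathbf n_j(t)$ be the unit vector along $\mathbf x_j(t)-\mathbf z(t)$, or zero if the two points coincide. Lipschitz continuity gives

$$\frac1N\sum_{i,j}f_{j,t}(\mathbf x_i(t))\le\sum_j\big[f_{j,t}(\mathbf x_j(t))+2\langle\mathbf n_j(t),\mathbf x_j(t)-\mathbf x^\star\rangle\big]+2\sum_j\langle\mathbf n_j(t),\mathbf x^\star-\mathbf z(t)\rangle.$$

Apply Theorem 1 to the losses $(f_{j,t}+2\langle\mathbf n_j(t),\cdot\rangle)/3$. Summed over $t$, the first sum on the right then exceeds the loss of $\mathbf x^\star$ by $\mathcal O(N(\sqrt T+\tau)/\sigma)$.

For the second sum, keep $\mathbf z(t)=\mathbf z_k$ on the $k$-th of $K=\lceil T/\tau\rceil$ windows of length $\tau$. Let $\zeta_k$ be the sum of all $\mathbf n_j(t)$ in window $k$, so that $\|\zeta_k\|\le N\tau$. It is computed during window $k+1$, and we set

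$$\mathbf z_{k+2}=\mathcal P_{\mathcal X}\big(\mathbf z_k+\zeta_k/(N\tau\sqrt K)\big).$$

The gradient descent bound, applied to the odd and even windows separately, gives $\sum_k\langle\zeta_k,\mathbf x^\star-\mathbf z_k\rangle\le2N\tau\sqrt K$. This proves the upper bound.

The instances of Theorem 3 have common losses and a common comparator, so they force the term $N(\sqrt T+\tau)/\sigma$ here as well.

For the remaining term, let $\mathcal X$ be a ball of radius $\frac12$, let $g_{i,t}=-1$, and take $K'=\lfloor T/D\rfloor$ intervals of length $D$. On interval $k$, give the agents of $U'$ the loss $|\langle\mathbf e_k,\mathbf x\rangle-\xi_k/(2\sqrt{K'})|$, with independent uniform signs $\xi_k$. All other losses are zero. The comparator has zero loss. Each agent of $U$ incurs an expected network loss of at least $|U'|/(2\sqrt{K'})$ in every round of these intervals. The average regret is therefore $\Omega(ND\sqrt{K'})=\Omega(N\sqrt{\tau T})$. □

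### 4.2. Without Slater's Condition

By Theorem 3(a), condition (2) cannot be guaranteed without a margin. The network cost nevertheless stays additive. Exponentially growing multipliers are also used in the centralized algorithm of [8].

**Corollary 2.** *Suppose that Assumptions 1–3 hold and $\mathcal U\ne\emptyset$, and let $W=\sqrt T+\tau+T/C$. With at most $C$ sessions, the agents can achieve $\mathrm{Reg}(T)=\mathcal O(NW)$ while every entry of the sum in (2) is at most $\mathcal O(NW\ln(2T))$.*

**Proof.** Let $L=\max\{\tau,\lceil T/C\rceil\}$ and $R_0=8(L+2\sqrt T)$. In epoch $j=0,1,\dots$, restart Algorithm 1 with the fixed tuning and $\Lambda=2^j$. End the epoch before its block $k$ if $V_{k-2}\ge3R_0$. There are at most $T/L\le C$ sessions.

By Lemmas 1 and 2, an epoch that ends in this way has regret at most

$$N(2^jR_0-3\cdot2^jR_0+L)\le-N2^jR_0.$$

The last epoch $j^\star$ has regret at most $N(2^{j^\star}R_0+L)$. The total is therefore at most $N(R_0+L)$.

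No epoch has regret below $-NT$, so $j^\star\le1+\log_2T$. Each epoch adds at most $N(3R_0+2L)$ to any entry of the sum in (2). □

## 5. Conclusions

For agents coupled through adversarial long-term constraints, we have determined the minimax regret under zero cumulative violation, for both convex and strongly convex losses. The horizon, the network and the communication budget contribute separate additive terms. For this model, the results answer the three questions raised in [1]: they give the regret lower bound, the necessary number of communication sessions, and an algorithm that needs no doubly stochastic weights.

The algorithms require $T$, $\sigma$ and an upper bound on $\tau$, and we count sessions rather than bits. Adapting to unknown parameters and minimizing message size are not addressed here. Neither is a version of Corollary 1 for each individual agent.
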